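\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sa}{\widetilde{\mathscr{S}}_\alpha}
\newcommand{\Za}{\mathscr{Z}_\alpha}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{im}

\title{An Elementary Proof of Hou's Generic Smooth-Path Theorem\\
for Sequence-Form Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-following methods for Nash equilibrium rely on a smooth path that joins a
known starting point to an equilibrium. For finite $n$-player extensive-form
games with perfect recall, Hou showed that a logarithmic barrier on the
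players' terminal sequences yields such a path for almost every small
perturbation of the equilibrium system. We give a short proof by calculus. A
change of variables turns the perturbed systems into the level sets of one
map. A volume-preserving flow runs along these level sets, and almost none of
its entering trajectories can be trapped. The proof needs no fixed-point
theorem, no Sard or transversality theorem, and no classification of
one-manifolds. It covers almost every perturbation, of any size. A standard
finiteness property of semialgebraic sets then shows that the path has a
single limit. We also give a game in which Hou's alternative barrier, placed
on behavioral probabilities, fails to lead to a Nash equilibrium for every
small perturbation.
\end{abstract}

\noindent\textbf{Keywords:} Extensive-Form Game, Sequence Form, Nash
Equilibrium, Smooth Path, Volume-Preserving Flow

\section{Introduction}\label{sec:intro}

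Extensive-form games~\cite{Kuhn} describe strategic decisions made over time
and with partial information, and Nash equilibrium~\cite{Nash} is their basic
solution concept. When the game is finite and has perfect recall, the sequence
form~\cite{vS} replaces mixed strategies by realization plans, whose dimension
is linear in the size of the tree. This paper concerns the existence of a
smooth path of realization plans that ends at a Nash equilibrium of such a
game.

Path-following in games began with Lemke and Howson~\cite{LH}.
Harsanyi~\cite{Harsanyi} obtained interior paths by adding logarithmic terms
to the payoffs. Later methods include the differentiable homotopy of Herings
and Peeters~\cite{HP}, the global Newton method of Govindan and
Wilson~\cite{GW03}, and logarithmic-barrier methods for stochastic
games~\cite{DHL,EKPS}. The standard way to justify a generic smooth homotopy
combines Sard's theorem, usually in parametric form, with the classification
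of one-manifolds~\cite{Milnor,CMY}. For each application one must also check
that the start is unique and regular and that the path cannot escape early.

In the sequence form, Govindan and Wilson~\cite{GW02} gave a piecewise
differentiable method, and Hou and coauthors developed differentiable methods
for equilibrium refinements~\cite{HCD25,HCD26,HCDW}. Our subject is the main
result of Hou~\cite[Theorem~7]{Hou}: for almost every small perturbation, a
logarithmic barrier on terminal sequences defines a smooth path from a
prescribed positive realization-plan profile to a sequence-form Nash
equilibrium. Hou first constructs a connected set of solutions, using an
auxiliary proximal problem, a continuity theorem for its solution, and
Browder's fixed-point theorem. The transversality theorem then makes this set
smooth. Two appendices supply multiplier bounds, by backward and forward
induction, and the ranks of two block Jacobians.

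We prove the theorem in three steps.
\begin{enumerate}
\item One inner product bounds the multipliers and shows that all limit points
are equilibria (Theorem~\ref{thm:gap}).
\item The system with perturbation $\alpha$ is equivalent to an unconstrained
equation $F(y,t)=\alpha$, in which $F(\cdot,1)$ is a translation and
$F(y,t)-y$ is bounded while $t$ stays away from zero
(Lemmas~\ref{lem:Q} and~\ref{lem:level}). The checks on the start and on
escape can be read off this form.
\item The cofactors of $DF$ form a divergence-free vector field tangent to the
level sets. Its flow enters through $t=1$ at unit rate, and a region of finite
volume cannot retain a positive amount of this inflow
(Theorem~\ref{thm:flow}).
\end{enumerate}
The path is thus an integral curve, and is smooth by construction. The third
step replaces Browder's theorem and transversality, and also both pillars of
the standard argument. Its tools are the implicit function theorem, the basic
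theory of ordinary differential equations, and change of variables in an
integral. The proof in~\cite{Hou} treats limit points of the path. To show that
there is only one, and for no other purpose, we use the fact that a
semialgebraic set has finitely many connected components.

The ingredients have known sources. The first step is the duality-gap
computation of interior-point theory~\cite{Wright}. The second adapts the idea
of Kohlberg and Mertens~\cite{KM} of recovering both the strategies and the
payoff perturbation from one unconstrained vector; see~\cite{GW02,GW03} for its
algorithmic use and~\cite{Solan} for logit equilibria. The cofactor field is
the basic differential equation of path-following~\cite{GZ}, and its vanishing
divergence underlies analytic proofs of Brouwer's theorem (see~\cite{Krylov}).
Bounding exit times by volume is a classical relative of Poincar\'e recurrence
(see~\cite{Meiss}). Semialgebraic geometry was applied to logarithmic paths by
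Schanuel, Simon and Zame~\cite{SSZ}. Our contribution is the proof assembled
from these ideas, in particular the use of the exit-time bound in place of
Sard's theorem, for which we know no earlier reference.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:ne} gives short proofs
of Hou's characterizations of sequence-form Nash equilibrium, so that no lemma
of~\cite{Hou} is assumed. Section~\ref{sec:path} proves the smooth-path
theorem. It also shows that the separate, unnumbered convergence claim for the
alternative barrier in~\cite[Section~4.2]{Hou} is false in general.
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $\Gamma$ is a finite extensive-form game with perfect recall, with
player set $N=\{1,\dots,n\}$ and possibly with chance moves. Smooth means
$C^\infty$, and ``almost every'' refers to Lebesgue measure. A \emph{sequence}
of player $i$ is the list of that player's actions along a history. By perfect
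recall, all histories in an information set $I$ give its owner the same
sequence $\varpi_I$, and each nonempty sequence is uniquely of the form
$\varpi_Ia$ with $a\in A(I)$. Table~\ref{tab:not} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation for the Sequence Form}\label{tab:not}
\begin{tabular}{ll}
\toprule
Symbol & Explanation\\
\midrule
$A(I)$ & Actions available at the information set $I$\\
$W^i$ & Sequences of player $i$, including $\emptyset$\\
$W_+$ & Disjoint union of the sets $W^i\setminus\{\emptyset\}$, $i\in N$\\
$n_0$, $m_0$ & Size of $W_+$, and number of information sets of players in $N$\\
$M(\varpi)$ & Information sets $I$ of the owner of $\varpi$ with $\varpi_I=\varpi$\\
$D$ & Terminal sequences: those $\varpi\in W_+$ with $M(\varpi)=\emptyset$\\
$\one_D$ & Indicator vector of $D$ in $\R^{n_0}$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{realization-plan profile} is a nonnegative vector
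$\gamma=(\gamma^i:i\in N)\in\R^{n_0}$, indexed by $W_+$, such that
\begin{equation}\label{eq:flow}
\sum_{a\in A(I)}\gamma(\varpi_Ia)-\gamma(\varpi_I)=0
\quad\text{for every information set $I$ of a player in $N$},
\end{equation}
where $\gamma(\emptyset)=1$. We write~\eqref{eq:flow} as $B\gamma=b$, so that
$(B^\top\nu)(\varpi_Ia)=\nu_I-\sum_{J\in M(\varpi_Ia)}\nu_J$ for
$\nu\in\R^{m_0}$. The profiles form a polytope
$\Lambda=\prod_i\Lambda^i\subseteq[0,1]^{n_0}$, and $\Lambda_{++}$ is the set
of strictly positive profiles. Vectors in $\R^D$ are extended by zeros to
$\R^{n_0}$. We use two facts about the tree.
\begin{itemize}
\item[(T1)] $B^\top$ is injective, because any system $Bv=r$ can be solved from
the root downward.
\item[(T2)] If $B\gamma=b$ and $\gamma$ is positive (nonnegative) on $D$, then
$\gamma$ is positive (nonnegative) everywhere. If $Bv=0$ and $v$ vanishes on
$D$, then $v=0$. Indeed, repeated use of~\eqref{eq:flow} writes each coordinate
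as a nonempty sum of coordinates in $D$.
\end{itemize}

Let $\pi(h)$ be the product of the chance probabilities along a terminal
history $h$, let $\varpi^k_h$ be the sequence of player $k$ along $h$, and let
$u^i(h)$ be the payoff of player $i$. The expected payoff
\[
g^i(\gamma)=\sum_h u^i(h)\,\pi(h)\prod_{k\in N}\gamma^k(\varpi^k_h)
\]
is affine in $\gamma^i$. Let $G(\gamma)=(\nabla_{\gamma^i}g^i(\gamma):i\in N)$.
This is a polynomial map whose entries are denoted $g^i(\varpi,\gamma^{-i})$
in~\cite{Hou}, and
\begin{equation}\label{eq:gain}
\ip{G(\gamma)}{\tilde\gamma-\gamma}
=\sum_{i\in N}\bigl(g^i(\tilde\gamma^i,\gamma^{-i})-g^i(\gamma)\bigr).
\end{equation}

A mixed strategy $\sigma^i$ \emph{induces} the plan in which $\gamma^i(\varpi)$
is the probability of drawing a pure strategy that prescribes every action of
$\varpi$. This preserves the probability of each terminal history, and hence
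all payoffs. Every plan is induced by a mixed strategy~\cite{vS}: choose $a$ at
$I$ with probability $\gamma(\varpi_Ia)/\gamma(\varpi_I)$, independently across
information sets, and choose arbitrarily when the denominator is zero. A
mixed-strategy profile is a \emph{Nash equilibrium} if each of its components
is a best response to the others.

\begin{example}\label{ex:game}
A single player chooses $O$, which pays $9$, or $E$. After $E$, chance draws
$k$ uniformly from $\{1,\dots,10\}$. The player observes $k$ and chooses $L_k$,
which pays $10$, or $R_k$, which pays $0$. Naming sequences by their last
actions, $G$ has the constant entries $9,0,1,0$ at $O,E,L_k,R_k$. Here
$|M(E)|=10$, and all other nonempty sequences are terminal. The equilibrium
payoff is $10$. We return to this game in Section~\ref{sec:alt}.
\end{example}

\section{Sequence-Form Nash Equilibrium and Its Polynomial System}\label{sec:ne}

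\subsection{Equivalence with Mixed-Strategy Nash Equilibrium}

For $\varpi\in W^i$, put
$g^i_m(\varpi,\gamma^{-i})=\max\{g^i(\tilde\gamma^i,\gamma^{-i}):
\tilde\gamma^i\in\Lambda^i,\ \tilde\gamma^i(\varpi)=1\}$. The following
definition is from~\cite{HCD26,Hou}.

\begin{definition}\label{def:sfne}
A profile $\gamma\in\Lambda$ is a \emph{sequence-form Nash equilibrium} if, for
each $i\in N$, every sequence $\varpi$ with $\gamma^i(\varpi)>0$ maximizes
$g^i_m(\cdot,\gamma^{-i})$ over $W^i$.
\end{definition}

\begin{theorem}[{\cite[Theorem~2]{Hou}}]\label{thm:eq}
Let $\sigma$ induce $\gamma\in\Lambda$. Then $\gamma$ is a sequence-form Nash
equilibrium if and only if $\sigma$ is a Nash equilibrium. Both conditions are
equivalent to
\begin{equation}\label{eq:vi}
\ip{G(\gamma)}{\tilde\gamma-\gamma}\le0\quad\text{for all }\tilde\gamma\in\Lambda.
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:gain}, condition~\eqref{eq:vi} says that every $\gamma^i$ is a
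best response. Since every plan is induced by a mixed strategy, this holds
exactly when $\sigma$ is a Nash equilibrium. The maximum of
$g^i_m(\cdot,\gamma^{-i})$ is the best-response value
$v^i=g^i_m(\emptyset,\gamma^{-i})$. Thus Definition~\ref{def:sfne} asks that
each $\varpi$ with $\gamma^i(\varpi)>0$ have weight one in some best response.

\textbf{(Sufficiency)}: Let $\sigma$ be a Nash equilibrium and
$\gamma^i(\varpi)>0$. Some pure strategy in the support of $\sigma^i$
prescribes $\varpi$, and its plan is the required best response.

\textbf{(Necessity)}: Choose such a best response for each $\varpi$ with
$\gamma^i(\varpi)>0$, and let $\bar\gamma^i$ be their average. It is positive
wherever $\gamma^i$ is, so
$\bar\gamma^i+\epsilon(\bar\gamma^i-\gamma^i)\in\Lambda^i$ for small
$\epsilon>0$. The payoff of this plan is $v^i+\epsilon(v^i-g^i(\gamma))$ and
cannot exceed $v^i$. Hence $\gamma^i$ is a best response.
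\end{proof}

\subsection{The Polynomial System}

\begin{theorem}[{\cite[Theorem~3]{Hou}}]\label{thm:kkt}
A profile $\gamma\in\Lambda$ is a sequence-form Nash equilibrium if and only if
there are $\lambda\in\R^D$ and $\nu\in\R^{m_0}$ with
$G(\gamma)+\lambda-B^\top\nu=0$, $\lambda\ge0$ and $\ip{\lambda}{\gamma}=0$.
\end{theorem}

\begin{proof}
By (T2), condition~\eqref{eq:vi} says that $\gamma$ maximizes
$\ip{G(\gamma)}{\tilde\gamma}$ subject to $B\tilde\gamma=b$ and
$\tilde\gamma\ge0$ on $D$. The stated system consists of the optimality
conditions of this linear program.
\end{proof}

The inequalities of this system are printed as strict in~\cite{Hou}, but must
be weak. Theorem~\ref{thm:kkt} is not needed below.

\section{Interior-Point Differentiable Paths}\label{sec:path}

\subsection{The Logarithmic-Barrier Smooth Path}

Fix $\gamma^0\in\Lambda_{++}$. In Hou's artificial game, payoffs have weight
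$1-t$ and the barrier
\[
\varphi(\gamma)=\sum_{\varpi\in D}
\bigl(\gamma^0(\varpi)\ln\gamma(\varpi)-\gamma(\varpi)\bigr)
\]
has weight $t$. With a perturbation $\alpha\in\R^{n_0}$, its equilibrium system
in $\gamma\in\R^{n_0}$, $\lambda\in\R^D$ and $\nu\in\R^{m_0}$ is
\begin{equation}\label{eq:sys}
\begin{aligned}
&(1-t)G(\gamma)+\lambda-t\one_D-B^\top\nu-t(1-t)\alpha=0,\\
&B\gamma=b,\\
&\gamma(\varpi)\lambda(\varpi)=t\gamma^0(\varpi),\quad
\gamma(\varpi)>0,\quad\lambda(\varpi)>0,\qquad\varpi\in D.
\end{aligned}
\end{equation}
This is System~(8) of~\cite{Hou}, modified by the term $t(1-t)\alpha$ as
prescribed there for Theorem~7. Let $\Sa$ be the set of its solutions
$(\gamma,\lambda,\nu,t)$ with $0<t\le1$. The set $\mathscr{S}_L$ of that
theorem, taken for the modified system, is the closure of $\Sa$. By (T2),
$\gamma\in\Lambda_{++}$ on $\Sa$. We begin with the behavior of solutions as
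$t\to0$.

\begin{theorem}\label{thm:gap}
For every $\alpha$, the set $\Sa$ is bounded. If
$(\gamma^*,\lambda^*,\nu^*,0)$ lies in its closure, then $\gamma^*$ is a
sequence-form Nash equilibrium.
\end{theorem}

\begin{proof}
Let $\tilde\gamma\in\Lambda$ and take the inner product of the first line
of~\eqref{eq:sys} with $\tilde\gamma-\gamma\in\ker B$. The term in $\nu$
vanishes and $\ip{\lambda}{\gamma}=t\ip{\one_D}{\gamma^0}$, so
\begin{equation}\label{eq:gap}
\ip{G(\gamma)}{\tilde\gamma-\gamma}+\ip{\lambda}{\tilde\gamma}
=t\ip{\one_D}{\gamma^0}
+t\ip{G(\gamma)+(1-t)\alpha+\one_D}{\tilde\gamma-\gamma}\le Ct,
\end{equation}
where $C=2|D|+\|\alpha\|_1+\max_\Lambda\|G\|_1$. The choice
$\tilde\gamma=\gamma^0$ gives $\ip{\lambda}{\gamma^0}\le2C$, which bounds
$\lambda$. The first line of~\eqref{eq:sys} and (T1) then bound $\nu$. Dropping
the nonnegative term $\ip{\lambda}{\tilde\gamma}$ from~\eqref{eq:gap} and
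letting $t\to0$ gives~\eqref{eq:vi} at $\gamma^*$.
\end{proof}

Next we remove the constraints and the multipliers by inverting the gradient of
the barrier.

\begin{lemma}\label{lem:Q}
For each $z\in\R^{n_0}$ there is exactly one $\gamma=Q(z)\in\Lambda_{++}$ with
$\nabla\varphi(\gamma)-z\in\im B^\top$. The map $Q$ is smooth, and
$Q(0)=\gamma^0$.
\end{lemma}

\begin{proof}
The condition says that $\gamma$ is a critical point of
$\varphi-\ip{z}{\cdot}$ on $\Lambda_{++}$, a bounded convex open subset of the
affine space $\{B\gamma=b\}$. By (T2), this function tends to $-\infty$ at the
boundary, and its Hessian
$v\mapsto-\sum_{\varpi\in D}\gamma^0(\varpi)v(\varpi)^2/\gamma(\varpi)^2$ is
negative definite on $\ker B$. So it has exactly one critical point, which is
smooth in $z$ by the implicit function theorem. Finally,
$\nabla\varphi(\gamma^0)=0$.
\end{proof}

For $y\in\R^{n_0}$ and $t>0$, define
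\begin{equation}\label{eq:F}
F(y,t)=y+\frac1t\,G\bigl(Q((1-t)y)\bigr),\qquad
\Za=\{(y,t):F(y,t)=\alpha,\ 0<t\le1\}.
\end{equation}

\begin{lemma}\label{lem:level}
For every $\alpha$, the map
$(\gamma,\lambda,\nu,t)\mapsto(\alpha-G(\gamma)/t,\,t)$ is a bijection from
$\Sa$ onto $\Za$. Both it and its inverse are restrictions of smooth maps. The
only point of $\Sa$ with $t=1$ is $(\gamma^0,\one_D,0,1)$.
\end{lemma}

\begin{proof}
Put $y=\alpha-G(\gamma)/t$. The last two lines of~\eqref{eq:sys} say that
$\gamma\in\Lambda_{++}$ and $\lambda=t\one_D+t\nabla\varphi(\gamma)$. The first
line then reads
\begin{equation}\label{eq:nu}
B^\top\nu=t\bigl(\nabla\varphi(\gamma)-(1-t)y\bigr).
\end{equation}
Hence $\gamma=Q((1-t)y)$, and so $F(y,t)=\alpha$. Conversely, given
$(y,t)\in\Za$, put $\gamma=Q((1-t)y)$. Then $y=\alpha-G(\gamma)/t$, and the
formulas above determine $\lambda$ and, by (T1), $\nu$, smoothly in $(y,t)$. At
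$t=1$ they give $\gamma=\gamma^0$, $\lambda=\one_D$ and
$\nu=0$.\footnote{Lemma~2 of~\cite{Hou} prints $\nu_I=1$. The correct value $0$
appears at the end of Section~4.1 there.}
\end{proof}

Since $F(y,1)=y+G(\gamma^0)$, the following result applies to~\eqref{eq:F}. Its
statement also follows from Sard's theorem and the classification of
one-manifolds~\cite{Milnor}. We prove it directly.

\begin{theorem}\label{thm:flow}
Let $U=\R^m\times(0,\infty)$, and let $F:U\to\R^m$ be smooth with $F(y,1)=y+c$
for a constant $c$. For almost every $\alpha\in\R^m$ there is a smooth
embedding $x:[0,\tau)\to U$, where $0<\tau\le\infty$, such that:
\begin{enumerate}
\item[(i)] $x(0)=(\alpha-c,1)$, and $t<1$ at $x(s)$ for all $s>0$;
\item[(ii)] for each compact $K\subset U$, $x(s)\notin K$ for all $s$
sufficiently close to $\tau$;
\item[(iii)] the image of $x$ is an open and closed subset of
$\{F=\alpha,\ t\le1\}$, on which $DF$ has rank $m$.
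\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(The flow)}: Define a vector field $X$ on $U$ by
\[
\ip{X}{\xi}=-\det(\nabla F_1,\dots,\nabla F_m,\xi),\qquad\xi\in\R^{m+1}.
\]
Then $\ip{X}{\nabla F_l}=0$ for all $l$, and $X\ne0$ exactly where $DF$ has
rank $m$. On $t=1$ we have $D_yF=I$, so the $t$-component of $X$ is $-1$ there.
Moreover,
\[
\operatorname{div}X=-\sum_{l=1}^m\sum_{j,k=1}^{m+1}\partial_j\partial_kF_l\,
\det(\nabla F_1,\dots,\nabla F_{l-1},e_j,\nabla F_{l+1},\dots,\nabla F_m,e_k)=0,
\]
because the second derivative is symmetric in $(j,k)$ and the determinant is
antisymmetric.

Let $\Theta(y,s)$, $0\le s<\tau(y)$, be the maximal forward integral curve of
$X$ in $U$ from $(y,1)$. Along it, $F=y+c$. It lies in $t<1$ for $s>0$, since a
first return to $t=1$ would require $dt/ds\ge0$. Consequently $\Theta$ is
injective: if $\Theta(y,s)=\Theta(y',s')$ with $s\le s'$, then uniqueness of
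integral curves gives $\Theta(y',s'-s)=(y,1)$, so $s'=s$ and $y'=y$.

\textbf{(The volume bound)}: At $s=0$ we have $\det D\Theta=-1$. Since
$\partial_sD\Theta=DX(\Theta)\,D\Theta$, Liouville's formula gives
$\partial_s\det D\Theta=(\operatorname{div}X)\det D\Theta=0$. Thus $\Theta$
preserves volume, and for each compact $K\subset U$,
\begin{equation}\label{eq:vol}
\int_{\R^m}\operatorname{meas}\{s:\Theta(y,s)\in K\}\,dy
=\vol\Theta^{-1}(K)\le\vol K<\infty.
\end{equation}
Apply this to a countable compact exhaustion of $U$. For almost every $y$, the
curve $x=\Theta(y,\cdot)$ spends a finite time in every compact subset of $U$.
Fix such a $y$ and let $\alpha=y+c$ and $\tau=\tau(y)$. This covers almost
every $\alpha$, and (i) holds.

\textbf{(The curve)}: Given a compact $K\subset U$, take a compact neighborhood
$K'\subset U$ of it. As $X$ is bounded on $K'$, there is $\epsilon>0$ such that
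after each visit to $K$ the curve continues to exist, and stays in $K'$, for
time $\epsilon$. Visits at times tending to $\tau$ would therefore force
$\tau=\infty$ and an infinite time in $K'$. This proves (ii).

The curve $x$ is injective, has $x'=X(x)\ne0$ because $\det D\Theta\ne0$, and
is proper by (ii). It is therefore an embedding with closed image, and $DF$ has
rank $m$ along it. By the implicit function theorem, $\{F=\alpha\}$ coincides
near each $x(s)$ with a short arc of the integral curve through $x(s)$. At
$s=0$ the backward half of this arc lies in $t>1$. This proves (iii).
\end{proof}

We can now prove the main result, which contains \cite[Theorem~7]{Hou}.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite extensive-form game with perfect recall, and let
$\gamma^0\in\Lambda_{++}$. For almost every $\alpha\in\R^{n_0}$, the connected
component of $\Sa$ containing $(\gamma^0,\one_D,0,1)$ is a smoothly embedded
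path $p(s)$, $0\le s<\tau$, which starts at that point and has $t<1$ for $s>0$.
As $s\to\tau$, the path converges to a point $(\gamma^*,\lambda^*,\nu^*,0)$,
and $\gamma^*$ is a sequence-form Nash equilibrium.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:flow} to~\eqref{eq:F}, and let $p$ be the curve in $\Sa$
that corresponds to $x$ under Lemma~\ref{lem:level}. It is smoothly embedded,
and its image is connected, open and closed in $\Sa$. For $\delta>0$ the set
$\Za\cap\{t\ge\delta\}$ is compact, because it is closed and
$\|y\|\le\|\alpha\|+\max_\Lambda\|G\|/\delta$ on it. By (ii), $t\to0$ along the
path. By Theorem~\ref{thm:gap}, the path is bounded and each of its limit
points as $s\to\tau$ gives a sequence-form Nash equilibrium.

It remains to show that the limit point is unique. A subset of a Euclidean
space defined by finitely many polynomial equations and inequalities has
finitely many connected components~\cite[Theorem~2.4.5]{BCR}. Suppose that some
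coordinate satisfies $\liminf_{s\to\tau}p_k(s)<r<\limsup_{s\to\tau}p_k(s)$.
Then $\{s:p_k(s)=r\}$ has infinitely many components. Since $p$ is an embedding
with open and closed image, the subset of $\Sa$ on which the $k$th coordinate
equals $r$ also has infinitely many components. This is impossible,
because~\eqref{eq:sys} is a polynomial system.
\end{proof}

By Theorem~\ref{thm:eq}, every mixed-strategy profile that induces $\gamma^*$
is a Nash equilibrium. We add two remarks that matter for numerical tracing.

First, the Jacobian of the equations~\eqref{eq:sys} in
$(\gamma,\lambda,\nu,t)$ has full row rank along the path. A vector in its
kernel satisfies the linearizations of $B\gamma=b$ and~\eqref{eq:nu}, and hence,
by the definiteness in Lemma~\ref{lem:Q}, that of $\gamma=Q((1-t)y)$. It is
therefore determined by the induced variation of $(y,t)$, which lies in the
line $\ker DF$. So the kernel has dimension at most one, while there is one
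more unknown than there are equations.

Second, System~(12) of~\cite{Hou} replaces $\gamma(\varpi)$ and
$\lambda(\varpi)$, for $\varpi\in D$, by the single variable
$\gamma(\varpi)^{1/\kappa_0}-\lambda(\varpi)^{1/\kappa_0}$, where $\kappa_0>2$.
Given $\gamma(\varpi)\lambda(\varpi)=t\gamma^0(\varpi)$, this substitution is
smooth with a smooth inverse for $t>0$, and it is continuous up to $t=0$. The
path and its limit therefore carry over to that system.

\subsection{The Alternative Logarithmic Barrier}\label{sec:alt}

Hou also considers a barrier on the behavioral probabilities
$\gamma(\varpi_Ia)/\gamma(\varpi_I)$. Its perturbed equilibrium
system~\cite[Systems~(14) and~(15)]{Hou}, now with $\lambda\in\R^{n_0}$,
consists of $B\gamma=b$ and
\begin{equation}\label{eq:alt}
\begin{aligned}
&(1-t)\bigl(G(\gamma)-t\alpha\bigr)(\varpi)
+(1-|M(\varpi)|)\lambda(\varpi)-(B^\top\nu)(\varpi)=0,\\
&\gamma(\varpi)\lambda(\varpi)=t\gamma^0(\varpi),\quad
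\gamma(\varpi)>0,\quad\lambda(\varpi)>0,\qquad\varpi\in W_+.
\end{aligned}
\end{equation}
Suppose that $|M(\varpi)|\le1$ for all $\varpi\in W_+$. Replacing each $\nu_I$
by $\nu_I+t$ and discarding the entries of $\lambda$ outside $D$ then
turns~\eqref{eq:alt} into~\eqref{eq:sys}, so the realization plans follow the
path of Theorem~\ref{thm:main}. In other games some coefficients
$1-|M(\varpi)|$ are negative, and the sign used in Theorem~\ref{thm:gap} is
lost. The convergence to equilibrium asserted in~\cite[Section~4.2]{Hou} can
then fail.

\begin{example}\label{ex:counter}
Take the game of Example~\ref{ex:game}, the uniform start
$\gamma^0(O)=\gamma^0(E)=\frac12$, $\gamma^0(L_k)=\gamma^0(R_k)=\frac14$, and
any $\alpha$ with $\|\alpha\|_\infty\le\frac1{100}$. Write $w=G-t\alpha$,
$q=\gamma(E)$ and $\beta_k=\gamma(L_k)/q$. For $0<t\le1$,
System~\eqref{eq:alt} becomes
\begin{align*}
\nu_0&=(1-t)w(O)+\frac{t}{2(1-q)}
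=(1-t)w(E)-\frac{9t}{2q}+\sum_{k=1}^{10}\nu_k,\\
\nu_k&=(1-t)w(L_k)+\frac{t}{4q\beta_k}
=(1-t)w(R_k)+\frac{t}{4q(1-\beta_k)}.
\end{align*}
Averaging the two expressions for $\nu_k$ with weights $\beta_k$ and
$1-\beta_k$ gives $\nu_k=(1-t)\bar w_k+t/(2q)$, where
$\bar w_k=\beta_kw(L_k)+(1-\beta_k)w(R_k)$. With $\rho=(1-t)q/t\ge0$, we obtain
\[
\rho\bigl(w(L_k)-w(R_k)\bigr)=\frac14\Bigl(\frac1{1-\beta_k}-\frac1{\beta_k}\Bigr),
\qquad
\rho\Bigl(w(O)-w(E)-\sum_k\bar w_k\Bigr)=\frac12-\frac{q}{2(1-q)}.
\]
Suppose that $\max_k\beta_k=\frac23$. The first equation gives
$1.02\,\rho\ge\frac38$, so $\rho>\frac13$. The factor multiplying $\rho$ in the
second equation is at least $9-\frac{20}3-\frac{12}{100}>2$. Its left side thus
exceeds $\frac23$, while its right side is less than $\frac12$, a
contradiction.

At $t=1$ every $\beta_k$ equals $\frac12$. Hence $\max_k\beta_k<\frac23$ along
any continuous path of solutions with $0<t\le1$ that starts at $t=1$. On such a
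path the payoff $9(1-q)+q\sum_k\beta_k$ is at most $9$. The equilibrium payoff
is $10$, so no limit point of the path is a Nash equilibrium.
\end{example}

\section{Conclusion}\label{sec:con}

For finite games with perfect recall and almost every perturbation, Hou's
barrier on terminal sequences yields a smooth path that converges to a Nash
equilibrium. The proof rests on three formulas. The estimate~\eqref{eq:gap}
identifies the limit points, the map~\eqref{eq:F} turns the solution sets into
level sets, and the volume bound~\eqref{eq:vol} drives almost every path to
$t=0$. Finiteness of semialgebraic components makes the limit unique. The sign
in the first formula matters: Example~\ref{ex:counter} shows that the
alternative barrier, which lacks it, can lead to a profile that is not an
equilibrium.

\end{document}
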